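\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\rest}[2]{#1\!\!\restriction_{#2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\{0,1\}^*}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Fixed Point Theorem on Partial
Randomness Based on Compressible Strings}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
For an optimal prefix-free machine $V$, Tadaki defined $\Theta_V(T)$ as
the sum of $2^{-\abs{s}/T}$ over the strings $s$ that $V$ compresses.
He proved that if $0<T<1$ and $\Theta_V(T)$ is computable, then $T$ is
weakly Chaitin $T$-random and $T$-compressible.
In this paper, we give a short proof of this fixed point theorem.
Both conclusions are read off from one two-sided inequality for a tail
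of the series, and the only estimate needed from calculus is
$0<\Theta_V'(T)<\infty$.
In addition, we show under the same assumptions that the first $n$ bits
of $T$ have program-size complexity $Tn+O(1)$.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic information theory, Chaitin $\Omega$ number,
compressible string, partial randomness, fixed point, coding theorem
\end{quotation}

\section{Introduction}

Algorithmic information theory measures the information in a binary
string $s$ by its \textit{program-size complexity} $H(s)$, the least
length of a program from which an optimal prefix-free machine produces
$s$. The randomness of a real $\alpha$ is then measured by the growth of
$H(\rest{\alpha}{n})$, where $\rest{\alpha}{n}$ consists of its first $n$
bits. Chaitin \cite{C75} proved that this quantity is at least $n-O(1)$
for the halting probability $\Omega$.

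In the work \cite{T02}, Tadaki obtained intermediate rates of growth from
the series $Z_V(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T}$, where $V$ is an
optimal prefix-free machine. He later found that, for $0<T<1$, the
computability of $Z_V(T)$ forces the parameter $T$ to describe its own
complexity \cite{T08}:
\begin{equation}\label{goal}
  Tn-O(1)\le H(\rest{T}{n})\le Tn+o(n).
\end{equation}
This is his \textit{fixed point theorem on partial randomness}.
In the work \cite{T10}, he replaced halting programs by compressible
strings, obtaining a series $\Theta_V(T)$. The main theorem of that paper
(Theorem~9) states that \eqref{goal} also holds whenever $0<T<1$ and
$\Theta_V(T)$ is computable.

The proof in \cite{T10} has three parts. The first derives the lower
bound from a Lipschitz estimate that is uniform over the partial sums.
The second shows that $T$ can be approximated from above. The third
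combines this approximation with a reverse Lipschitz estimate and with
$\lceil Tn\rceil$ bits of $\Theta_V(1)$ to locate $T$, and then corrects
a rounding error. The general treatment of such theorems in
\cite[Theorems 4.6, 4.8, and 4.9]{T12} is divided in the same way.

In this paper, we prove the theorem by a single argument. We choose a
dyadic rational $b$ slightly above $T$, and the first index $k$ at which
the partial sums of $\Theta_V(b)$ exceed $\Theta_V(T)$. If
$w_i=2^{-\abs{s_i}}$ is the weight of the $i$th compressible string, then
a subtraction gives
\begin{equation*}
  \max_{i>k}w_i\;\le\;\bigl(\Theta_V(b)-\Theta_V(T)\bigr)^b
  \;\le\;\sum_{i\ge k}w_i .
\end{equation*}
The middle term is $2^{-Tn+O(1)}$. The left inequality yields the lower
bound in \eqref{goal}, and the right inequality yields the upper bound.
We need no uniform Lipschitz estimates, no approximation of $T$ from
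above, no property of the digits of $\Theta_V(1)$, and no rounding
analysis.

Several ingredients come from earlier work. Tadaki's proof already
compares $\Theta_V(T)$ with partial sums at a dyadic rational above $T$,
and already uses the subadditivity of $y\mapsto y^b$ in an equivalent
form. Lemma~\ref{berry} is a version of Chaitin's argument for $\Omega$,
which was adapted to compressible strings in \cite{T10}. The
simplification comes from evaluating the tail at $b$ instead of $T$, and
from letting each term of the series give its weight to the prefixes
compatible with it, so that $T$ need not be reconstructed numerically.

A change of these weights improves $o(n)$ to $O(1)$ in \eqref{goal},
under the same assumptions. Upper bounds of the form $Tn+O(1)$ were
obtained for certain left-computable reals, with $T$ computable, by
Calude, Hay, and Stephan \cite{CHS11} and by Tadaki \cite{T10,T12b}.
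The fixed points are not computable, and the fixed point theorems in
\cite{T08,T10,T12} give only the error term $o(n)$ for them.

Section~\ref{prelim} fixes the terminology, and Section~\ref{comp}
gives two elementary facts about compressible strings and $\Theta_V$.
The fixed point theorem is proved in Section~\ref{fixed}.
Section~\ref{strict}, which is not needed for that proof, contains the
improvement.

\section{Preliminaries}\label{prelim}

We write $\X$ for the set of finite binary strings and $\abs{s}$ for the
length of $s$. Strings are ordered by length and then lexicographically,
and are identified with natural numbers in this order. Logarithms are to
base two, and ``r.e.'' means ``recursively enumerable.'' For
$\alpha\in[0,1)$, the string $\rest{\alpha}{n}$ is the one of length $n$
with $0.(\rest{\alpha}{n})\le\alpha<0.(\rest{\alpha}{n})+2^{-n}$.
A real is \textit{computable} if an algorithm approximates it by
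rationals to any requested precision. The constants in $O(\cdot)$ may
depend on the machines and on $T$, but not on $n$.

\subsection{Algorithmic Information Theory}

A \textit{prefix-free machine} is a partial recursive function
$C\colon\X\to\X$ whose domain contains no proper prefix of any of its
elements. Put $H_C(s)=\min\{\abs{p}\mid C(p)=s\}$. Such a machine $V$ is
\textit{optimal} if, for every prefix-free machine $C$, the bound
$H_V(s)\le H_C(s)+O(1)$ holds uniformly in $s$. We fix an optimal $U$ and
put $H=H_U$. Composing $U$ with a partial recursive function $\Psi$ gives
\begin{equation}\label{Psi}
  H(\Psi(s))\le H(s)+O(1)\qquad(s\in\Dom\Psi).
\end{equation}
We use Kraft's inequality $\sum_{p\in\Dom V}2^{-\abs{p}}\le1$ and the
following textbook result. Remark~\ref{elementary} shows how the fixed
point theorem can be proved without the latter.

\begin{theorem}[coding theorem, Levin \cite{L74}, Chaitin \cite{C75};
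see \cite{DH10}]\label{coding}
Let $\mu\colon\X\to[0,\infty)$ have a finite sum, and suppose that
$\{(s,q)\in\X\times\Q\mid q<\mu(s)\}$ is r.e.
Then there is $d\in\N$ such that $H(s)\le-\log\mu(s)+d$ whenever
$\mu(s)>0$.\qed
\end{theorem}

\subsection{Partial Randomness}

\begin{definition}[Tadaki \cite{T02,T10}]
Let $0<T\le1$. A real $\alpha\in[0,1)$ is
\textit{weakly Chaitin $T$-random} if $H(\rest{\alpha}{n})\ge Tn-O(1)$.
It is \textit{$T$-compressible} if $H(\rest{\alpha}{n})\le Tn+o(n)$, and
\textit{strictly $T$-compressible} if $H(\rest{\alpha}{n})\le Tn+O(1)$.
\qed
\end{definition}

Each of these conditions needs to be checked only for large $n$.

\section{Compressible Strings and $\Theta_V(T)$}\label{comp}

From now on, $V$ is any optimal prefix-free machine. A string $s$ is
\textit{compressible} if $H_V(s)<\abs{s}$. The compressible strings form
an r.e.\ set, which contains $0^m$ for all large $m$ and does not contain
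the empty string. Let $s_1,s_2,\dotsc$ enumerate it recursively without
repetition, and put $w_i=2^{-\abs{s_i}}$. Kraft's inequality gives
$\sum_i w_i\le\frac12\sum_i2^{-H_V(s_i)}\le\frac12$.

\begin{definition}[Tadaki \cite{T10}]
For $0<x\le1$, let $\Theta_V(x)=\sum_{i=1}^\infty w_i^{1/x}$.\qed
\end{definition}

We write $\Theta$ for $\Theta_V$. Its partial sums are
$Z_k(x)=\sum_{i=1}^k w_i^{1/x}$ for $x>0$, with $Z_k(0)=0$ and $Z_0=0$.
For $k\ge1$, the function $Z_k$ is continuous and strictly increasing on
$[0,\infty)$.

The power series $F(z)=\sum_i z^{\abs{s_i}}$ is nonconstant, has
nonnegative coefficients, and converges at $z=1/2$. Hence it has a finite
positive derivative on $(0,1/2)$. Since $\Theta(x)=F(2^{-1/x})$,
\begin{equation}\label{derivative}
  0<\Theta'(x)<\infty\qquad(0<x<1).
\end{equation}

The second fact says that, after any stage of the enumeration, a string
is still to come whose length is at most about the complexity of that
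stage.

\begin{lemma}\label{berry}
There is $c\in\N$ such that, for every $j\ge1$, some $i>j$ satisfies
$\abs{s_i}\le H(j)+c$.
\end{lemma}

\begin{proof}
For $d\in\N$ and $p\in\Dom U$, let $C(0^d1p)$ be the first string of
length $\abs{p}+2d$ that is not among $s_1,\dots,s_{U(p)}$. Such a string
exists, because for each $m$ there are fewer than $2^m$ programs of
length less than $m$. Then $C$ is a prefix-free machine, so there is
$e\in\N$ with $H_V(C(0^d1p))\le\abs{p}+d+1+e$ for all $d$ and
$p\in\Dom U$. Take $d=e+2$, and let $p$ be a shortest $U$-program for
$j$. The output is then compressible, so it is $s_i$ for some $i>j$.
Its length is $H(j)+2d$.\qed
\end{proof}

\begin{remark}
The lemma also gives the randomness of $\Theta(1)$, which is proved in
\cite[Theorem~6]{T10}. From $\sigma=\rest{\Theta(1)}{n}$, compute $j\ge1$
with $Z_j(1)>0.\sigma-2^{-n}$. Then $w_i<2^{1-n}$ for all $i>j$, so
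$H(j)\ge n-c$, and $H(\sigma)\ge n-O(1)$ by \eqref{Psi}.
We do not use this below.
\end{remark}

\section{Fixed Point Theorem on Partial Randomness}\label{fixed}

\begin{theorem}[Tadaki {\cite[Theorem~9]{T10}}]\label{main}
Let $V$ be an optimal prefix-free machine and let $0<T<1$.
If $\Theta_V(T)$ is computable, then $T$ is weakly Chaitin $T$-random and
$T$-compressible.
\end{theorem}

For the rest of this section, fix $T$ as in the theorem. For each
nonempty string $\tau$, put $b_\tau=0.\tau+2^{1-\abs{\tau}}$ and
\begin{equation*}
  I(\tau)=\{\,i\ge1\mid Z_i(0.\tau)<\Theta(T)<Z_i(b_\tau)\,\}.
\end{equation*}
For the empty string, put $I(\tau)=\emptyset$. These sets have two
properties.
\begin{itemize}
\item[(a)] \textit{The relation $i\in I(\tau)$ is r.e.}
It consists of strict inequalities between uniformly computable reals.
\item[(b)] \textit{Each $i$ lies in $I(\tau)$ for at most two strings
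$\tau$ of any given length $n$.}
The increasing function $Z_i$ takes the value $\Theta(T)$ at most once,
and each point lies in at most two of the intervals $(0.\tau,b_\tau)$
with $\abs{\tau}=n$.
\end{itemize}

\begin{lemma}\label{tail}
For large $n$, put $\sigma=\rest{T}{n}$, $b=b_\sigma$, and
$\delta=\Theta(b)-\Theta(T)$. Then $I(\sigma)=\{k,k+1,\dotsc\}$ for some
$k\ge1$, and
\begin{equation}\label{sandwich}
  \max_{i>k}w_i\le\delta^b\le\sum_{i\ge k}w_i .
\end{equation}
Moreover, $\delta=2^{-n+O(1)}$ and $bn=Tn+O(1)$, so
$\delta^b=2^{-Tn+O(1)}$.
\end{lemma}

\begin{proof}
We have $2^{-n}<b-T\le2^{1-n}$. Thus $b<1$ for large $n$, and the last
assertions follow from \eqref{derivative} and $n2^{1-n}\le1$.

As $\Theta(b)>\Theta(T)$, there is $k\ge1$ with
$Z_{k-1}(b)\le\Theta(T)<Z_k(b)$. Since
$Z_i(0.\sigma)\le Z_i(T)<\Theta(T)$ for every $i$, the set $I(\sigma)$
consists exactly of the $i\ge k$. Subtracting the inequalities that
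define $k$ from $\Theta(b)$ gives
\begin{equation}\label{subtract}
  \sum_{i>k}w_i^{1/b}<\delta\le\sum_{i\ge k}w_i^{1/b}.
\end{equation}
Now raise to the power $b$. On the left keep a single term, and on the
right use $(\sum y_i)^b\le\sum y_i^b$, which holds for $y_i\ge0$ and
$0<b\le1$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Let $n$ be large, and use the notation of Lemma~\ref{tail}.

\textit{Randomness.}
By (a), a partial recursive function finds an element $j$ of $I(\sigma)$
from $\sigma$. Choose $i>j$ by Lemma~\ref{berry}. Since $i>j\ge k$,
\eqref{Psi} and the left half of \eqref{sandwich} give
\begin{equation*}
  H(\sigma)+O(1)\ge H(j)+c\ge\abs{s_i}\ge-\log\delta^b=Tn+O(1).
\end{equation*}

\textit{Compressibility.}
Put $\mu(\tau)=\sum_{i\in I(\tau)}w_i/\abs{\tau}^2$. By (a), the relation
$q<\mu(\tau)$ is r.e. By (b),
$\sum_\tau\mu(\tau)\le2\sum_i w_i\sum_{m\ge1}m^{-2}<\infty$.
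The right half of \eqref{sandwich} says that
$\mu(\sigma)\ge\delta^b/n^2$. Hence Theorem~\ref{coding} gives
$H(\sigma)\le Tn+2\log n+O(1)$.\qed
\end{proof}

\begin{remark}\label{elementary}
The coding theorem can be replaced by the familiar interval code of
Shannon, Fano, and Elias. By \eqref{sandwich}, the intervals
$[Z_{i-1}(1),Z_i(1))$ with $i\ge k$ fill a half-open subinterval of
$[0,1)$ of length at least $\delta^b$. One of them therefore contains a
point $0.v$ with $\abs{v}=\lceil-\log\delta^b\rceil$. From $v$ we compute
its index $i$, which lies in $I(\sigma)$. By (a) and (b), $\sigma$ is the
first or the second string $\tau$ of length $n$ to be enumerated with
$i\in I(\tau)$. So $v$, $n$, and one further bit describe $\sigma$, and
$H(\sigma)\le Tn+O(\log n)$. Here $v$ plays the role of the bits of
$\Theta(1)$ in \cite{T10}.
\end{remark}

\section{Strict Compressibility of the Fixed Points}\label{strict}

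The term $2\log n$ arose because each $w_i$ was shared among the lengths
$n$ in proportion to $n^{-2}$. It disappears if we concentrate $w_i$ on
the lengths for which $b_\tau\abs{\tau}$ is close to $\abs{s_i}$.

\begin{theorem}\label{sharp}
Let $V$ be an optimal prefix-free machine and let $0<T<1$.
If $\Theta_V(T)$ is computable, then $T$ is strictly $T$-compressible,
and therefore $H(\rest{T}{n})=Tn+O(1)$.
\end{theorem}

\begin{proof}
We keep the notation of Section~\ref{fixed}. Fix a rational
$\varepsilon\in(0,1)$ with $1+\varepsilon<1/T$, and put
\begin{equation*}
  \nu(\tau)=\sum_{i\in I(\tau)}
  w_i\,2^{-\varepsilon\abs{\,b_\tau\abs{\tau}-\abs{s_i}\,}}.
\end{equation*}
By (a), the relation $q<\nu(\tau)$ is r.e.

We first show that $\nu$ has a finite sum. Fix an $i$ that lies in some
$I(\tau)$, and let $x$ be the solution of $Z_i(x)=\Theta(T)$. Then $x>T$,
since $Z_i(T)<\Theta(T)$. Whenever $i\in I(\tau)$ and $\abs{\tau}=m$, we
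have $0.\tau<x<b_\tau$, and so $\abs{b_\tau m-xm}\le m2^{1-m}\le1$.
By (b), the total contribution of $i$ to $\sum_\tau\nu(\tau)$ is at most
\begin{equation*}
  4w_i\sum_{m\ge1}2^{-\varepsilon\abs{\,xm-\abs{s_i}\,}}
  \le\frac{8w_i}{1-2^{-\varepsilon T}},
\end{equation*}
because the numbers $xm-\abs{s_i}$ form an arithmetic progression with
difference greater than $T$. These bounds have a finite sum over $i$.

Now let $\sigma=\rest{T}{n}$, with $n$ so large that Lemma~\ref{tail}
applies and $1+\varepsilon\le1/b$. Put $u_i=2^{bn}w_i$. If $u_i\ge1$,
then $u_i^{1-\varepsilon}\ge1$. If $u_i<1$, then
$u_i^{1+\varepsilon}\ge u_i^{1/b}$. Since $u_i^{1/b}=2^nw_i^{1/b}$,
inequality \eqref{subtract} gives
\begin{equation*}
  2^{bn}\nu(\sigma)
  =\sum_{i\ge k}\min\{u_i^{1-\varepsilon},u_i^{1+\varepsilon}\}
  \ge\sum_{i\ge k}\min\{1,u_i^{1/b}\}
  \ge\min\{1,2^n\delta\}.
\end{equation*}
By Lemma~\ref{tail}, the last quantity is bounded below by a positive
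constant. Theorem~\ref{coding} now gives
$H(\sigma)\le bn+O(1)=Tn+O(1)$. The matching lower bound is part of
Theorem~\ref{main}.\qed
\end{proof}

\begin{remark}
Theorems~\ref{main} and \ref{sharp} also hold with $Z_V(T)$ in place of
$\Theta_V(T)$. The proofs use only that the $\abs{s_i}$ form a recursive
sequence of positive integers, that $\sum_i w_i\le1$, and
Lemma~\ref{berry}. If $s_1,s_2,\dotsc$ instead enumerates $\Dom V$, the
first two properties are clear. For the third, let $s$ be the first
string outside $\{V(s_1),\dots,V(s_j)\}$. A shortest $V$-program for $s$
is some $s_i$ with $i>j$, and its length is at most $H(j)+O(1)$ by
\eqref{Psi} and the optimality of $V$.
\end{remark}

\end{document}
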